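# Localized tuning curves determine whether a threshold-linear ring attractor can be reciprocally wired

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring attractors are the standard example of network structure explaining neural function, but they are usually studied by choosing the structure first. Here we start from the function. We consider finite threshold-linear networks without hidden neurons, and prescribe piecewise-linear tuning curves of arbitrary, heterogeneous shape. We assume that each neuron fires on one arc shorter than a third of the ring, and that some neuron turns on and another turns off at every breakpoint. Such tuning curves form an exact ring attractor of a reciprocal network if and only if a linear recurrence built from their slopes has only bounded solutions. In contrast, they always form an exact ring attractor of some network if self-couplings and time constants can be chosen freely. The recurrence therefore decides exactly when nonreciprocal synapses are required. When neurons switch one at a time, we also find all reciprocal weights between neurons that fire together, without assuming a weight bound. Finally, for nearly homogeneous tuning curves, we prove a quantitative form of the obstruction that allows noise and tuned input.

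## I. INTRODUCTION

A circuit model explains a computation by exhibiting one connectivity that performs it. An anatomical prediction needs more, because it should hold for every connectivity that performs the computation. Biswas and Fitzgerald made this idea precise for threshold-linear networks [1]. They described all weight matrices with prescribed fixed points, and called a synapse *certain* when it has the same nonzero sign throughout this solution space. Their certainty conditions, later extended to correlated patterns [2], involve an assumed bound on the weights and do not ask whether the fixed points are stable. They proposed stability as a further constraint, and the connectivity of ring attractors as a target for the approach.

Ring attractors store an angle in the position of a bump of activity, and their classical models use reciprocal, rotation-invariant, center-surround weights [3–5]. Noorman et al. showed that a few threshold-linear neurons with suitably tuned cosine connectivity can sustain an exact continuum of bumps [6]. Biswas et al. characterized ensembles of exact ring attractors compatible with the fly connectome [7]. Heterogeneous models have been obtained by training or optimization [8, 9], and by cloning the units of a symmetric model [10]. These works construct families of networks. To our knowledge, none decides whether a given set of heterogeneous tuning curves can be an exact attractor of a finite network, or what all networks that sustain it have in common.

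The closest mathematical results concern positive matrices. By a theorem of Carathéodory and Fejér, the kernel vector of a positive semidefinite Toeplitz matrix of corank one defines a polynomial whose roots lie on the unit circle [11]. Connes and van Suijlekom proved continuous analogues [12]. Hildebrand described the $N\times N$ copositive matrices with prescribed zeros supported on $N-2$ consecutive indices, using a periodic recurrence and the quadratic forms that its monodromy preserves [13]. We borrow this use of invariant forms and extend it to fields of unequal lengths, which may be nested or switch simultaneously. We also use the standard energy function of reciprocal networks [14].

Our main result has two parts, both for the localized ring codes defined in Section III. First, a code can be wired reciprocally exactly when a recurrence computed from its tuning curves has only bounded solutions. Second, every such code can be wired once reciprocity is dropped, provided that time constants are free. Stabilizing a single matrix by separating time scales is an old idea [15]. The difficulty here is that one weight matrix must stabilize a whole cycle of linear regimes and the nonlinear transitions between them, and time scales cannot keep increasing around a cycle.

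Section II works through a toy problem. Section III defines ring codes and the recurrence, and Section IV states the two main theorems. Section V identifies certain synapses in reciprocal networks. Section VI allows noise and tuned input, and Section VII discusses the scope of the results. The proofs are in the Appendices.

## II. A TOY PROBLEM WITH A THREE-NEURON BUMP

Place $N\ge13$ neurons on a circle. Suppose that the bump has rates $(1,\rho,1)$, with $\rho>0$, when it is centered on a neuron, and that it interpolates linearly between neighboring positions. During one step four neurons are active, and their rates move along
$$t=(-1,\;1-\rho,\;\rho-1,\;1).$$

For now, assume that there are no self-couplings and that neurons at distance $d$ are coupled by a weight $w_d$, as in calculations of the type in [6, 7]. All intermediate states are fixed points, so the weights among the four neurons must map $t$ to itself. The second component of this equation gives
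$$1+w_2=(2-\rho)(1+w_1).\tag{1}$$
Moving activity between two active neurons at distance $d$ changes the energy by a positive multiple of $1+w_d$. Stability therefore requires $1+w_1>0$ and $1+w_2>0$, and hence $\rho<2$. No such network sustains a bump whose center is at least twice as high as its flanks.

Which assumption is responsible? The recurrence $c_{\mu-1}+\rho c_\mu+c_{\mu+1}=0$ also changes character at $\rho=2$, where it acquires unbounded solutions. We will see that these solutions exclude every reciprocal network, however heterogeneous, and that a nonreciprocal network exists for every $\rho$. Observing $\rho\ge2$ thus makes nonreciprocity certain.

## III. SOLUTION SPACE GEOMETRY FOR RING CODES

**Network dynamics:** The rates $y\in\mathbb R_{\ge0}^N$ obey
$$\tau_j\dot y_j=-y_j+\Phi\Big(\sum_l w_{jl}y_l+b_j\Big),\qquad \Phi(x)=\max(0,x),\tag{2}$$
with constant inputs $b_j$ and time constants $\tau_j>0$. Self-couplings are allowed unless we say otherwise. We write $M=I-w$, and call the network *reciprocal* if $w=w^T$.

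**Ring codes:** The fixed points of (2) form a finite union of polyhedra, so an exact ring of fixed points is a closed polygon. Let its corners $v_\mu$ represent increasing angles $\theta_\mu$, with $v_{\mu+P}=v_\mu$ and $\theta_{\mu+P}=\theta_\mu+2\pi$. Edge $\mu$ runs from $v_\mu$ to $v_{\mu+1}$. It has tangent $t_\mu=v_{\mu+1}-v_\mu$ and a set $\sigma_\mu$ of active neurons. Linear interpolation gives the tuning curves $y_j(\theta)$. We call the polygon a *localized ring code* if:

1. each neuron is active on one open arc, its *field*, of length less than $2\pi/3$;
2. at each corner at least one field begins and at least one field ends.

The rates within the fields are arbitrary positive numbers. The second condition is automatic at a genuine corner of a reciprocal ring attractor (Appendix B).

The code is a *ring attractor* of a network if three conditions hold. Each of its points is a Lyapunov stable fixed point. Every trajectory starting near it converges to one of its points. On each edge, the linearized dynamics of the active neurons has a simple zero eigenvalue, and all other eigenvalues have negative real part.

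**Unrolling the ring:** Let $\theta$ range over the real line, and give each neuron a separate *copy* for each turn. From now on $v_\mu$ and $t_\mu$ may also be read as finitely supported vectors indexed by copies. A copy $j$ enters at a corner $\alpha_j$ and exits at a corner $\beta_j\ge\alpha_j+2$, so that $v_{\mu j}>0$ exactly when $\alpha_j<\mu<\beta_j$.

A *null sequence* is a real sequence $(c_\mu)_{\mu\in\mathbb Z}$ such that
$$\sum_{\mu=\alpha_j}^{\beta_j-1}c_\mu\,(v_{\mu+1,j}-v_{\mu j})=0\qquad\text{for every copy }j.\tag{3}$$
It reweights the steps of the bump so that every neuron still returns to zero at the end of its field. Constant sequences are always null. Equation (3) has periodic coefficients, and whether all its solutions are bounded reduces to locating the roots of finitely many polynomials (Appendix B).

**The transverse space:** Let $Q$ be the space of finitely supported vectors on the copies, modulo finite combinations of the $t_\mu$. Write $[y]$ for the class of $y$, and $q_j$ for the class of the $j$th unit vector. All points of the unrolled polygon have the same class $\bar v$. Shifting by one turn induces a linear map $Z$ of $Q$, the *monodromy*, which fixes $\bar v$. These objects depend only on the tuning curves.

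## IV. CERTAIN NONRECIPROCITY, THE GENERAL TREATMENT

**Reciprocal networks:** Suppose that a network has all points of a code as fixed points. We call it *contracting along the code* if there are constants $p_j>0$ with the following property. On every edge, the linearized dynamics gives $\sum_jp_j\,\delta y_j^2$ a negative time derivative whenever $\delta y$ is a perturbation of the active neurons that is not tangent to the edge.

**Theorem 1.** *For a localized ring code, the following are equivalent.*

*(i) It is a ring attractor of a reciprocal network.*

*(ii) Some network is contracting along it.*

*(iii) Every null sequence is bounded.*

*When these hold, the reciprocal weights can be chosen so that, for all time constants, the code is a ring attractor and every other fixed point is unstable.*

The necessity of (iii) comes from a conservation law. The partial sums $\sum_{\nu<\mu}c_\nu t_\nu$ of a null sequence form a deformation that travels with the bump. Successive deformations differ by a motion along the ring, which costs no energy. Their energies are therefore equal, and stability keeps their sizes bounded. For the converse, boundedness supplies a $Z$-invariant inner product on $Q$, and the inner products of the $q_j$ supply the weights.

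**Nonreciprocal networks:** Failure of (iii) is informative about anatomy only if some network can produce the code. One always can.

**Theorem 2.** *Every localized ring code on $N$ neurons is a ring attractor of a network (2) on the same $N$ neurons, for suitable weights, inputs, and time constants.*

The construction divides the ring into two zones (Appendix C). In the first, recently recruited neurons drive the older ones, and the neurons about to fall silent provide feedback. This is stable when time constants increase along the ring. In the second zone, control passes to a reciprocally coupled population. That population is stable for any time constants, so the time scales can be reset there.

**The certainty condition:** Together, the theorems show that the stable solution space of a localized ring code is never empty, and that
$$\text{nonreciprocity is certain}\iff\text{Eq. (3) has an unbounded solution.}\tag{4}$$
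In that case no network is contracting along the code either. In particular, the asymmetry cannot be removed by rescaling the gains or rates of individual neurons.

## V. CERTAIN SYNAPSES IN RECIPROCAL NETWORKS

**Codes that switch one neuron at a time:** Call a localized ring code *simple* if exactly one field begins and exactly one ends at each corner. Then $P=N$, and the same number $n$ of neurons is active at every corner.

Weights between neurons with disjoint fields enter the fixed-point conditions only through inequalities, so they are semi-constrained in the sense of [1]. The remaining weights can be listed exactly. Part (a) below adapts Hildebrand's correspondence [13] to our setting.

**Theorem 3.** *For a simple code, $\dim Q=n$, and the following hold.*

*(a) Every reciprocal network with the code as a ring attractor satisfies*
$$M_{jl}=g(q_j,q_l)\ \text{ for overlapping copies } j,l,\qquad b_j=g(q_j,\bar v),\tag{5}$$
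*for a unique $Z$-invariant inner product $g$ on $Q$. Every such inner product occurs.*

*(b) Such a network can exist only if $\prod_jv_{\alpha_j+1,j}=\prod_jv_{\beta_j-1,j}$, where the products run over the $N$ neurons.*

*(c) Suppose that such a network has no self-couplings and that $Z$ has distinct eigenvalues. Then $q_1,\dots,q_N$ are unit vectors for $g$. Moving them slightly on the unit sphere, with $Z$ and $\bar v$ fixed, gives another code of the same kind. For almost every such code, all reciprocal networks without self-couplings that sustain it have identical inputs and identical weights between overlapping neurons.*

By (b), a generic simple code requires nonreciprocal synapses. By (c), heterogeneous tuning curves that do admit reciprocal wiring can fix the numerical value of every synapse between neurons that fire together.

**Homogeneous codes:** Let the $v_\mu$ be the cyclic shifts of one positive profile $(f_1,\dots,f_n)$, with $N>3(n+1)$. Put $f(z)=\sum_if_iz^{i-1}$.

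**Corollary.** *This code is a ring attractor of a reciprocal network if and only if all roots of $f$ are simple and lie on the unit circle. This holds if $(0,f_1,\dots,f_n,0)$ is symmetric and strictly concave, and fails if it is asymmetric.*

*Suppose that it holds, and write the roots of $(z-1)f(z)$ as $e^{\pm i\omega_r}$, with $0=\omega_0<\omega_1<\dots\le\pi$. If the $N$th powers of these $n$ roots are distinct, then the weights between overlapping neurons in reciprocal solutions without self-couplings are exactly*
$$w_d=-\sum_r\gamma_r\cos(\omega_rd),\qquad 1\le d\le n,\qquad \gamma_r>0,\quad\sum_r\gamma_r=1,\tag{6}$$
*where $d$ is the distance between the neurons.*

For rotation-invariant weights, the root condition and the form (6) follow from [11]. Here rotation invariance of these weights is a conclusion. The tuning curve dictates the spatial frequencies of the connectivity and leaves only their amplitudes free.

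Under the hypotheses of (6), we can read off which features of center-surround wiring are required. No synapse in (6) is certainly excitatory, since $\gamma_0$ may approach one. The synapse at distance $d$ is certainly inhibitory exactly when $\cos(\omega_rd)\ge0$ for all $r$. The ordering $w_d\ge w_{d'}$ is certain exactly when $\cos(\omega_rd)\le\cos(\omega_rd')$ for all $r$.

## VI. ACCOUNTING FOR NOISE AND TUNED INPUT

Measured tuning curves are not exact polygons, and a bump may be held in place by a sensory cue. For nearly homogeneous populations, the obstruction survives both effects.

Let $f$ now be a $2\pi$-periodic profile that is positive on $(-a,a)$, with $a<\pi$, and zero on the rest of the circle. Assume that $f$ is smooth on $[-a,a]$ and that $f'(\pm a)\ne0$. Consider nonnegative, periodic, Lipschitz tuning curves
$$y_j(\theta)=f(\theta-2\pi j/N)+\eta_j(\theta),\qquad \frac1N\sum_j\int_0^{2\pi}(\eta_j^2+\eta_j'^2)\,d\theta\le\varepsilon^2.\tag{7}$$

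**Theorem 4.** *Suppose that $\hat f(k)=\int_{-a}^af(x)e^{-ikx}dx$ has a nonreal zero. There are constants $C,N_0,\varepsilon_0>0$, depending only on $f$, such that the following holds for $N\ge N_0$ and $\varepsilon\le\varepsilon_0$.*

*Let each $y(\theta)$ in (7) be a fixed point of one reciprocal network under a Lipschitz input $b(\theta)$, with $|b'(\theta)|\le\delta|y'(\theta)|$ almost everywhere. Suppose that the restriction of $M$ to the active neurons always has its eigenvalues in $[0,\Lambda]$, with at most one of them below $\lambda$. Then*
$$\lambda\le C(\delta+\Lambda\varepsilon^2).\tag{8}$$

A reciprocal network that produces such a profile accurately from weakly tuned input must therefore have a second soft mode somewhere on the ring. The hypothesis on $\hat f$ holds for every asymmetric profile. It also holds for every profile whose kurtosis, as a density, is at least three (Appendix E).

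## VII. DISCUSSION

Stability changes what can be inferred from steady states. For localized ring codes, it excludes no tuning curves when weights and time constants are unrestricted, but it decides exactly which ones can be wired reciprocally. For simple codes it also reduces the reciprocal weights between overlapping neurons to the choice of an invariant inner product. None of these conclusions uses a weight bound.

Several restrictions matter for applications. We assumed threshold-linear neurons, all of them observed, and we did not impose Dale's law. Our constructions require fields shorter than a third of the ring, although the implication (ii)$\Rightarrow$(iii) does not. The networks are finely tuned, and those of Theorem 2 may need strong inhibition and widely separated time constants.

We do not know whether Theorem 2 holds with bounded weights and comparable time constants, or how the required asymmetry depends on the growth rate of null sequences. Toroidal attractors are another open case. The transverse space can be defined for them too, but our sufficiency proof uses algebra specific to one periodic variable.

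## APPENDICES

### A. Local wiring rules and a stability test

**Preliminaries.** We call the affine function $s_j(y)=\sum_lM_{jl}y_l-b_j$ the *row* of neuron $j$. Equation (2) reads $\tau_j\dot y_j=-\min(y_j,s_j)$, so
$$s_j\dot y_j\le-\tau_j\dot y_j^2.\tag{A1}$$
Let $E_\mu$ and $X_\mu$ be the copies that enter and exit at corner $\mu$. Two copies are *neighbors* if their closed fields meet. A copy has at most one neighbor among the copies of any neuron, so a row written in terms of neighboring copies defines a row of the network.

A copy is *present* on an edge if it is active there, and present at corner $\mu$ if $\alpha_j\le\mu\le\beta_j$. The *local system* at an edge or corner is obtained by setting absent neurons to zero and removing the thresholds of the neurons active there. It is linear on an edge. At a corner it is positively homogeneous about $v_\mu$, and we extend the two adjacent edges to rays. Derivatives of Lipschitz functions along trajectories are upper right derivatives.

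**Lemma 1.** *Suppose that each row $s_j$ involves only neighbors of $j$, vanishes on the closed field of $j$, and is positive at $v_{\alpha_j-1}$ and $v_{\beta_j+1}$. Add to it $K'$ times the sum of the rates of all non-neighbors. For large $K'$, the code consists of fixed points, and $s_j>0$ outside the closed field of $j$. The local systems are unchanged.*

*Proof.* The added term vanishes on the closed field of $j$ and in every local system containing $j$. Consider a remaining corner, $\beta_j+2\le\mu\le\alpha_j+P-2$. The gap between successive fields of $j$ exceeds $4\pi/3$, so $\theta_\mu$ is more than $2\pi/3$ from one end of it. If this is the earlier end, a neuron in $X_{\mu+1}$ is a non-neighbor that is active at $v_\mu$. Otherwise a neuron in $E_{\mu-1}$ is. Thus $s_j(v_\mu)>0$ for large $K'$, and linear interpolation finishes the proof. ∎

**Lemma 2.** *Suppose that a network from Lemma 1 satisfies the eigenvalue condition on each edge. Suppose that the local system at each corner has a locally Lipschitz function $V\ge0$ that vanishes at the corner, is positive off the ring, and strictly decreases along trajectories off the ring. Then the code is a ring attractor.*

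*Proof.* Near any point of the ring, absent neurons decay exponentially. Near an interior point of an edge the dynamics is linear, so that point is stable and nearby trajectories converge to the edge.

Fix a corner and a small radius $r$, and start within $\delta\ll r$ of the corner. While the trajectory stays within $2r$, the absent neurons can increase $V$ by at most a constant times their integrated rates. Hence $V=O(\delta)$. If the trajectory reaches distance $r$, it is then within $o(1)$ of one of the two ring points at that distance, as $\delta\to0$. Those points are stable, so the trajectory stays within $2r$ forever. This proves that the corner is stable.

The same estimate shows that $V$ converges. The limit set is invariant, has no absent activity, and has constant $V$, so it lies on the ring. It contains a stable fixed point, and the trajectory converges to that point. ∎

**Lemma 3.** *Split a local system into fast rates $x$ and slow rates $\xi$. Suppose that $x$ divides into ordered blocks, each receiving input only from itself, earlier blocks, and $\xi$. Suppose that each block's internal weight matrix has operator norm below one. Then, for frozen $\xi$, there is a unique equilibrium $x^*(\xi)$, which is Lipschitz and piecewise linear. In a suitable norm, $e=x-x^*(\xi)$ obeys*
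$$\tfrac{d}{dt}|e|\le-c|e|+C|\dot\xi|,\tag{A2}$$
*where the norm and $c,C>0$ do not depend on the slow time constants.*

*Proof.* Apply the contraction mapping theorem block by block. The graph of $x^*$ is a finite union of polyhedra, so $x^*$ is piecewise linear. Since $\Phi$ is 1-Lipschitz, each block with fixed input contracts exponentially in the norm $(\sum_j\tau_je_j^2)^{1/2}$. Sum these norms with weights that decrease sufficiently fast along the ordering. ∎

### B. The reciprocity condition

**Proof that (i)$\Rightarrow$(ii).** The restriction of $M$ to $\sigma_\mu$ annihilates $t_\mu$. By the eigenvalue condition and Sylvester's law of inertia, it is positive semidefinite with kernel $\mathbb Rt_\mu$. Take $p_j=\tau_j$.

This also justifies our remark on the second condition for ring codes. If no neuron exited at corner $\mu$, then $t_{\mu-1}$ would be supported on $\sigma_\mu$ and have zero energy. It would then be parallel to $t_\mu$. The same argument applies to entries.

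**Proof that (ii)$\Rightarrow$(iii).** Let $S$ be the symmetric part of $\mathrm{diag}(p_j/\tau_j)M$. On $\sigma_\mu$ it is positive semidefinite with kernel $\mathbb Rt_\mu$. Since $t_\mu$ is nonzero on $E_\mu$, the form $S$ is positive definite on the neurons active at $v_\mu$.

Given a null sequence, put $u_\mu=\sum_{\nu<\mu}c_\nu t_\nu$, which is a finite sum in each coordinate. Coordinate $j$ vanishes if $\alpha_j\ge\mu$. By (3) it also vanishes if $\beta_j\le\mu$. Thus $u_\mu$ is supported on the neurons active at $v_\mu$.

Both $u_\mu$ and $u_{\mu+1}=u_\mu+c_\mu t_\mu$ are supported on $\sigma_\mu$, so
$$u_{\mu+1}^TSu_{\mu+1}=u_\mu^TSu_\mu .$$
Only finitely many positive definite forms occur here, so the $u_\mu$ are bounded. Hence so are the $c_\mu$.

**Proof that (iii)$\Rightarrow$(i).**

*Independence of tangents.* Consider a finite combination $\sum c_\nu t_\nu$ whose first and last nonzero coefficients have indices $\nu_1$ and $\nu_2$. It is nonzero on $X_{\nu_1+1}$ and on $E_{\nu_2}$. Consequently the tangents are independent, and
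$$\text{a vector supported on }\sigma_\mu\text{ has class zero in }Q\text{ only if it is a multiple of }t_\mu.\tag{B1}$$

*An invariant inner product.* Let $\mathbb A=\mathbb R[z,z^{-1}]$, with $z$ acting as the shift by one turn. The finitely supported vectors form $\mathbb A^N$. The tangents $t_0,\dots,t_{P-1}$ are the columns of an injective matrix $T(z)$ whose cokernel is $Q$. Since $\mathbb A$ is a principal ideal domain, $T$ has a Smith normal form with nonzero diagonal entries $d_1,\dots,d_P$, and
$$Q\cong\mathbb A^{N-P}\oplus\bigoplus_i\mathbb A/(d_i).$$

The null sequences are the kernel of the same matrix acting on two-sided infinite sequences. Invertible matrices over $\mathbb A$ preserve boundedness. So (iii) says that every solution of each scalar recurrence $d_i(z)c=0$ is bounded. Equivalently, the nonzero roots of each $d_i$ are simple and lie on the unit circle.

On $\mathbb A/(d_i)$ use the inner product $\sum_\lambda p(\lambda)\overline{p'(\lambda)}$, summed over these roots. On the free part use the Euclidean inner product of coefficients. Their direct sum $g$ is a real, $Z$-invariant inner product.

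*The network.* Given any such $g$, define
$$s_j=\sum_{l\text{ neighbor of }j}g(q_j,q_l)\,y_l-g(q_j,\bar v)+K\sum_{l\in X_{\alpha_j}\cup E_{\beta_j}}y_l.\tag{B2}$$
Invariance makes this independent of the copy chosen for $j$, and the coefficients are symmetric. The row vanishes on the closed field of $j$, where $[y]=\bar v$. For large $K$ it is positive at the two flanking corners, so Lemma 1 completes it to a reciprocal network. By (B1), $M$ is positive semidefinite on $\sigma_\mu$ with kernel $\mathbb Rt_\mu$. This gives the eigenvalue condition for all time constants.

At corner $\mu$, the rows of the local system are the gradient of
$$V=\tfrac12\|[y]-\bar v\|_g^2+K\Big(\sum_{X_\mu}y_j\Big)\Big(\sum_{E_\mu}y_l\Big).$$
By (B1), $V$ vanishes exactly on the two adjacent edges. By (A1), it strictly decreases except at fixed points. At a fixed point, Euler's identity gives $2V=\sum_j(y_j-v_{\mu j})s_j=0$. Lemma 2 now applies.

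*Other fixed points.* Take $K$ and $K'$ so large that $M_{jl}>\max_iM_{ii}$ whenever $j$ and $l$ have disjoint fields. Let $y$ be a fixed point.

Suppose first that its active neurons overlap pairwise. Pairwise overlapping arcs shorter than $2\pi/3$ have a common point, so these neurons lie in some $\sigma_\mu$. The fixed-point conditions say that $y$ minimizes the convex function $\|[y]-\bar v\|_g^2$ over nonnegative vectors on $\sigma_\mu$. By (B1), $y$ lies on the line through edge $\mu$. Nonnegativity on $E_\mu$ and $X_{\mu+1}$ confines it to that edge.

Otherwise, transferring activity between two active neurons with disjoint fields lowers the energy $U=\frac12y^TMy-b^Ty$. By (A1), $U$ decreases along nonconstant trajectories. It takes finitely many values on fixed points, because fixed points with the same support have equal energy. A small neighborhood of $y$ thus contains no fixed point of lower energy, and the perturbed trajectory must leave it. This proves Theorem 1. ∎

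### C. A network for every localized ring code

**Two zones.** At each corner choose an entering neuron $\ell_\mu$, periodically in $\mu$, and call it the *leader*. Let $\mu_-<0$ be the earliest entry among the copies active at $v_0$, and put $\mu_*=\mu_-+P$. Represent each neuron by its copy with $\mu_-\le\alpha_j<\mu_*$.

Let $\mathcal T$ consist of the representatives with $\alpha_j\le0$, except for $\ell_0$. Let $\mathcal R$ consist of the rest, and let $\mu_+$ be the last exit in $\mathcal T$. Corners $\mu_-$ and $\mu_+$ are both less than $2\pi/3$ from corner $0$. Hence $\mu_+<\mu_*$, and
$$\text{no copy has both }\alpha_j\le\mu_+\text{ and }\beta_j\ge\mu_*.\tag{C1}$$

*Zone I* consists of corners $\mu_-,\dots,0$ and the edges between them. The copies present there are members of $\mathcal T$, the leader $\ell_0$, and members of $\mathcal R$ from the previous turn. The last of these all belong to $\sigma_{\mu_--1}$. *Zone II* consists of edges $0,\dots,\mu_*-1$ and corners $1,\dots,\mu_*-1$. Only representatives are present there.

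Call a leader $\ell_\nu$ *upstream* of $j\in\mathcal T$ if $\nu\ge\alpha_j$ and $\ell_\nu\ne j$. This is a strict partial order on $\mathcal T$. If some members of $\mathcal T$ exit at $\mu$, let $j_\mu$ be one that has none of the others upstream of it. Define nonempty sets $\hat E_\mu\subseteq E_\mu$ and $\hat X_\mu\subseteq X_\mu$, extended periodically, as follows.

- In zone I, $\hat E_\mu=\{\ell_\mu\}$. Also $\hat X_\mu=\{j_\mu\}$ if $j_\mu$ exists, and $\hat X_\mu=X_\mu$ otherwise.
- In zone II, $\hat E_\mu=E_\mu$. Also $\hat X_\mu$ is $X_\mu\cap\mathcal R$, together with $j_\mu$ if it exists.

If an affine function vanishes at $v_\nu$, adding a suitable multiple of $y_{\ell_\nu}$ makes it vanish on edge $\nu$ without changing it on earlier edges. We call repeated use of this step *extending forward*.

**Rows of $\mathcal T$.** Put
$$A_\mu(y)=\sum_{j\in\hat X_\mu}y_j\Big/\sum_{j\in\hat X_\mu}v_{\mu-1,j},$$
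which falls from one to zero along edge $\mu-1$. For $j\in\mathcal T$ with $\alpha_j=\mu$, start from
$$y_j-v_{\mu+1,j}(1-A_{\mu+1})\quad\text{if }j=\ell_\mu,\qquad\quad y_j-\frac{v_{\mu+1,j}}{v_{\mu+1,\ell_\mu}}\,y_{\ell_\mu}\quad\text{otherwise}.\tag{C2}$$
This vanishes on edge $\mu$. Extend it forward to the end of the field of $j$. Apart from $A_{\mu+1}$, all inputs to $j$ come from upstream leaders.

**Rows of $\mathcal R$.** Let $\nu$ be a zone II corner at which $j_\nu$ exists. To the row of $j_\nu$, add multiples of the rows of its upstream members of $\mathcal T$ with $\beta>\nu$, so as to cancel the rates of those members. This is possible because their rows are triangular with unit diagonal. Call the combination $\tilde r_\nu$.

Deleting from $\tilde r_\nu$ the copies with $\beta\le0$ or $\alpha\ge\nu$ leaves
$$r_\nu=y_{j_\nu}-z_\nu(y_{\mathcal R})+(\text{linear terms in members of }\mathcal T\text{ with }0<\beta<\nu),\tag{C3}$$
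where $z_\nu$ is affine. No other member of $\mathcal T$ exiting at $\nu$ appears, by the choice of $j_\nu$. The function $r_\nu$ vanishes on edges $0,\dots,\nu-1$. In particular, $z_\nu=y_{j_\nu}$ on edge $\nu-1$, so $z_\nu$ vanishes at $v_\nu$. Extend $z_\nu$ forward through edge $\mu_*-1$, and update $r_\nu$ by (C3). Then $r_\nu$ vanishes on all edges of zone II.

Let $L$ be the span of the restrictions of $t_0,\dots,t_{\mu_*-1}$ to $\mathcal R$, and set
$$H=\tfrac12\operatorname{dist}(y_{\mathcal R},L)^2+\tfrac12\sum_\nu r_\nu^2 .$$
Since $v_0$ vanishes on $\mathcal R$, both $H$ and its gradient vanish along zone II. For $j\in\mathcal R$, take the row $\partial H/\partial y_j$, delete its non-neighbors, and extend it forward to the end of the field of $j$.

**Inhibition.** Add to every row $j$ the terms
$$K\sum_{\hat X_{\alpha_j}}y_l+K\sum_{\hat E_{\beta_j}}y_l.\tag{C4}$$
Then multiply the rows of $\mathcal R$ by a constant $\epsilon>0$ with $\epsilon\|\nabla^2H\|<1$. Below we shift some coefficients of the second sum in (C4) by amounts independent of $K$. For large $K$ the hypotheses of Lemma 1 still hold. Fix such a $K$ and complete the network.

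**Stability in zone II.** Treat the present members of $\mathcal T$ as fast, and those of $\mathcal R$ as the slow variables $\xi$. The fast system is feedforward, so Lemma 3 applies. We evaluate the slow rows at its equilibrium $x^*(\xi)$.

Consider corner $\mu$. For $\nu<\mu$ we have $r_\nu=-z_\nu$. For $\nu>\mu$, the function $r_\nu$ is a combination of rows of active fast neurons, so it vanishes at $x^*$.

If $j_\mu$ exists, form $\tilde r_\mu$ from the final rows. In the local system it differs from $r_\mu$ by a linear function of the rates in $E_\mu$. Shift the coefficients of $j_\mu$ in (C4) so that this difference is exactly $K\sum_{E_\mu}y_l$. At $x^*$ we then have $y_{j_\mu}=\Phi(z_\mu-K\sum_{E_\mu}y_l)$.

It follows that the slow rows at $x^*$ equal $\epsilon\nabla H_\mu$, where
$$H_\mu(\xi)=\min_{a\ge0}\Big[\tfrac12\operatorname{dist}(\xi,L)^2+\tfrac12\sum_{\nu<\mu}z_\nu^2+\tfrac12(a-z_\mu)^2+K\Big(a+\sum_{X_\mu\cap\mathcal R}y_j\Big)\sum_{E_\mu}y_l\Big].$$
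Terms involving $z_\nu$ are omitted when $j_\nu$ does not exist, and $a=0$ when $j_\mu$ does not exist. The function $H_\mu$ is nonnegative, continuously differentiable, and homogeneous of degree two about the corner.

We claim that $H_\mu$ vanishes only on the two adjacent edges. Restrict all vectors to $\mathcal R$, and suppose that $H_\mu(\xi)=0$. Then $\xi-v_\mu=\sum_\nu c_\nu t_\nu$. The absent leaders force $c_\nu=0$ for $\nu>\mu$, starting from the largest index.

For each $1\le\nu<\mu$, there is a linear functional that annihilates $\xi-v_\mu$ and $t_\nu,\dots,t_\mu$, but not $t_{\nu-1}$. It is the linear part of $z_\nu$ if $j_\nu$ exists, and otherwise the rate of a member of $\mathcal R$ exiting at $\nu$. These functionals give $c_0=\dots=c_{\mu-2}=0$ in turn. Nonnegativity of $a$ and of the exiting and entering rates gives $c_{\mu-1}\le0\le c_\mu$. The last term of $H_\mu$ gives $c_{\mu-1}c_\mu=0$, which proves the claim.

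Put $V=\epsilon H_\mu+|e|^2$. The actual slow rows are $\epsilon\nabla H_\mu+O(|e|)$. If all slow time constants are at least $\tau$, then (A1) and (A2) give
$$\dot V\le-\tau|\dot\xi|^2+C|e||\dot\xi|-2c|e|^2.\tag{C5}$$
For large $\tau$ this is negative unless $e=0$ and $\dot\xi=0$. In that case Euler's identity gives $H_\mu=0$, so the state is on the ring. When no member of $\mathcal T$ is present, $e$ is absent and all time constants work.

On edge $\mu$, use instead $\frac12\operatorname{dist}(\xi,L)^2+\frac12\sum_{\nu\le\mu}z_\nu^2$. By the same argument it vanishes exactly on the line through the edge. Inequality (C5) then makes the linear system asymptotically stable modulo $t_\mu$, which is the eigenvalue condition.

We record one consequence. By (C1), only members of $\mathcal R$ are active on edge $\mu_*-1$. Thus $M$ restricted to $\sigma_{\mu_--1}$ is symmetric and positive semidefinite, with norm below one and kernel $\mathbb Rt_{\mu_--1}$. Removing either $\ell_{\mu_--1}$ or $X_{\mu_-}$ makes it positive definite.

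**Stability in zone I.** On edge $\mu$, let only $\ell_\mu$ be slow. At corner $\mu$, let only $\ell_{\mu-1}$ and $\ell_\mu$ be slow. Order the fast neurons as follows:

1. the leaders in $\mathcal T$, from newest to oldest;
2. the members of $\mathcal R$, as one block;
3. the other members of $\mathcal T$, with those entering at the corner placed last.

By the preceding consequence, the $\mathcal R$ block has internal weights of norm below one. Lemma 3 therefore applies.

On an edge, $x^*(\xi)$ lies on the line of fixed points, so $|\dot\xi|\le C|e|/\tau_{\ell_\mu}$. For large $\tau_{\ell_\mu}$, inequality (A2) gives the eigenvalue condition.

At corner $\mu$, write $h=y_{\ell_\mu}\ge0$. Let $\zeta$ be the affine function of the two slow rates that vanishes on edge $\mu$ and equals $-1$ at $v_{\mu-1}$. Its coefficient on $y_{\ell_{\mu-1}}$ is $1/m$, where $m=v_{\mu,\ell_{\mu-1}}>0$. In the half-plane of $(\zeta,h)$, the ring consists of the rays $\{\zeta=0\}$ and $\{h=0,\ \zeta\le0\}$.

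Let $y_X$ and $u>0$ be the restrictions of $y$ and $v_{\mu-1}$ to $\hat X_\mu$. Eliminate the active fast neurons from the rows of $\hat X_\mu$ by using their equilibrium equations. By the choice of $\hat X_\mu$, no other thresholded fast neuron appears. These rows vanish on edge $\mu-1$, so after shifting their coefficients on $h$ in (C4), they read
$$D(y_X+\zeta u)+\kappa h\mathbf 1,\qquad\kappa>0 .$$
Here $D=1$ if $\hat X_\mu=\{j_\mu\}$. Otherwise $D$ is a positive definite Schur complement of the $\mathcal R$ block. The equilibrium $y_X^*$ is therefore the minimizer in
$$\psi(\zeta,h)=\min_{y_X\ge0}\Big[\tfrac12(y_X+\zeta u)^TD(y_X+\zeta u)+\kappa h\,\mathbf 1^Ty_X\Big].\tag{C6}$$

Let $s^*(\zeta,h)$ be the row of $\ell_{\mu-1}$ evaluated at $x^*$. We claim that off the ring, $s^*$ is nonzero and has the sign of $\zeta$.

If $\mu>\mu_-$, then (C2) gives $s^*=m(\zeta+A_\mu)$, which is positive for $\zeta>0$. For $\zeta<0$ and $h>0$, the point $-\zeta u$ is interior in (C6) and has nonzero gradient, so it is not optimal. Comparing its value with the minimum gives $\mathbf 1^Ty_X^*<-\zeta\,\mathbf 1^Tu$. Hence $A_\mu<-\zeta$ and $s^*<0$.

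If $\mu=\mu_-$, then $\ell_{\mu-1}$ belongs to $\mathcal R$. After elimination, symmetry fixes its coefficients on $y_X$, and its row vanishes on both edges. Thus
$$s^*=m^{-1}u^TD(y_X^*+\zeta u)=m^{-1}\partial_\zeta\psi .$$
The function $\psi$ is convex in $\zeta$, nonnegative, and zero exactly on the ring. The claim follows in this case too.

Let $d$ be the distance from $(\zeta,h)$ to the two rays. Since $s^*$ is continuous, piecewise linear, and homogeneous, the claim gives $s^*\operatorname{sgn}\zeta\ge cd$. Write $\tau$ and $\tau'\ge\tau$ for the time constants of $\ell_{\mu-1}$ and $\ell_\mu$. The vector field vanishes on the ring, so $\tau|\dot y_{\ell_{\mu-1}}|$ and $\tau'|\dot h|$ are at most $C(d+|e|)$. For $V=|\zeta|+\eta|e|$, with $\eta>0$, we obtain
$$\dot V\le-\frac{cd}{\tau}+\frac{C|e|}{\tau}+\frac{C(d+|e|)}{\tau'}+\eta\Big(-c|e|+\frac{C(d+|e|)}{\tau}\Big).$$
Choose $\eta$ small, then $\tau$ large, then $\tau'/\tau$ large. This makes $\dot V\le-c'(d+|e|)$ for some $c'>0$, so $V$ satisfies the requirements of Lemma 2.

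**Closing the ring.** Choose the time constants of $\ell_{\mu_--1},\ell_{\mu_-},\dots,\ell_0$ successively, each sufficiently large. Give every member of $\mathcal R$ with $\alpha_j\le\mu_+$ the time constant of $\ell_0$. Give all remaining neurons time constant one.

By (C1), the members of $\mathcal R$ that must be slow in zone II are distinct from those that return in zone I. All the requirements above are therefore compatible, and Lemma 2 proves Theorem 2. ∎

### D. Simple and homogeneous codes

**Proof of Theorem 3.** By (B1), the $q_j$ active at a corner are independent. Edge $\mu$ has $n+1$ active neurons and the relation $\sum_jt_{\mu j}q_j=0$, whose entering and exiting coefficients are nonzero. Consecutive corners thus span the same space, which must be $Q$.

(a) The restriction of a reciprocal $M$ to $\sigma_\mu$ annihilates $t_\mu$, so it defines a symmetric form on $Q$. The forms of consecutive edges agree on the basis given by their common corner, so they all equal one form $g$. Periodicity makes $g$ invariant, and stability makes it positive definite. The fixed-point equations give $b_j$. Conversely, (B2) realizes every invariant inner product.

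(b) Passing from the basis at corner $\mu$ to the next replaces an exiting $q_j$ by an entering $q_l$. This multiplies the volume by $v_{\beta_j-1,j}/v_{\alpha_l+1,l}$. The product over one turn is $|\det Z|$, which equals one by (a).

(c) The absence of self-couplings means $g(q_j,q_j)=1$. After a small change of the unit vectors, extended to all copies by $Z$, those active at each corner still form a basis in which $\bar v$ has positive coordinates. These coordinates define a code with the same fields, and its transverse space is identified with $Q$. Equation (B2) realizes it without self-couplings.

By (a), uniqueness follows if the $N$ functionals $g'\mapsto g'(q_j,q_j)$ separate the invariant symmetric forms $g'$. Because $Z$ is orthogonal with distinct eigenvalues, these forms have dimension at most $n\le N$. A quadratic form is determined by its values on the sphere, so the functionals separate them for some choice of unit vectors. A corresponding minor is then a nonzero analytic function on a product of spheres, and it vanishes only on a set of measure zero. The case $n=1$ is immediate. ∎

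**Proof of the Corollary.** Equation (3) now has constant coefficients, and its characteristic polynomial is the reverse of $(z-1)f(z)$. Since $f(1)>0$, Theorem 1 gives the criterion. A polynomial with positive coefficients and all roots on the unit circle is palindromic, which excludes asymmetric profiles.

For a symmetric, strictly concave profile, put $f_0=f_{n+1}=0$. The coefficients $f_i-f_{i+1}$ of $(z-1)f(z)$ are antisymmetric and strictly increasing. Hence
$$e^{-in\omega/2}(e^{i\omega}-1)f(e^{i\omega})=2i\operatorname{Im}\big[e^{id_0\omega}B(e^{i\omega})\big],$$
where $d_0\in\{\frac12,1\}$ and $B$ has degree $n/2-d_0$ with positive, strictly increasing coefficients. By the Eneström–Kakeya theorem, the roots of such a polynomial lie in the open unit disk. The argument of the bracket therefore increases from $0$ to $n\pi$ as $\omega$ runs from $0$ to $2\pi$. This gives $n$ distinct roots on the circle.

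Finally, the functionals $q_j\mapsto e^{\pm i\omega_rj}$ diagonalize $Z$, with eigenvalues $e^{\pm iN\omega_r}$. If these are distinct, the invariant inner products are exactly $g(q_j,q_l)=\sum_r\gamma_r\cos\omega_r(j-l)$ with $\gamma_r>0$. Equation (5) and $M_{jj}=1$ give (6). ∎

### E. The obstruction with noise

**Proof of Theorem 4.** Choose $\kappa\in\mathbb C$ with $\operatorname{Re}\kappa\ne0$ and $\int_{-a}^af(x)e^{-\kappa x}dx=0$. Let $\chi$ solve $\chi'=\kappa\chi+f'$ with $\chi(-a)=0$. Integration by parts gives $\chi(a)=0$. Thus $\varphi=\chi/f$ is smooth on $[-a,a]$, and we extend it to a smooth periodic function.

Write $\varphi_j=\varphi(\theta-2\pi j/N)$ and $u_j=\varphi_jy_j$. Then
$$u'=\kappa u+y'+r,\qquad r_j=(\varphi_j'-\kappa\varphi_j)\eta_j+(\varphi_j-1)\eta_j'.$$
For almost every $\theta$, all these vectors are supported on the active neurons. On such vector fields, $\|x\|_M^2=\int x^*Mx\,d\theta$ defines a seminorm.

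Differentiating the fixed-point equations of the active neurons gives $y'^TMy'=y'^Tb'\le\delta|y'|^2$. The derivative of $u^*Mu$ integrates to zero around the ring. The Cauchy–Schwarz inequality therefore yields
$$|\operatorname{Re}\kappa|\,\|u\|_M\le\|y'\|_M+\|r\|_M\le C\sqrt N\big(\sqrt\delta+\sqrt\Lambda\,\varepsilon\big).\tag{E1}$$

Let $u^\perp$ be the component of $u$ orthogonal to $y'$, and set it to zero where $y'=0$. On any two-dimensional subspace of active vectors, the compression of $M$ has trace at least $\lambda$. Hence $u^{\perp*}Mu^\perp\ge(\lambda-\delta)|u^\perp|^2$. Also $\|u^\perp\|_M\le\|u\|_M+C\sqrt{N\delta}$. With (E1), this gives
$$(\lambda-\delta)\int|u^\perp|^2d\theta\le CN(\delta+\Lambda\varepsilon^2).\tag{E2}$$

The functions $f'$ and $\chi$ are independent, since $\chi$ is nonzero and vanishes at $\pm a$ while $f'$ does not. For $\eta=0$, the Gram matrix of $(y',u)/\sqrt N$ is a Riemann sum that converges uniformly to a nonsingular matrix. By (7), $|\eta|^2+|\eta'|^2\le N\varepsilon^2/\pi$ on at least half of the ring. For large $N$ and small $\varepsilon$, we therefore have $y'\ne0$ and $|u^\perp|^2\ge cN$ there. Substituting in (E2) proves (8). ∎

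**Profiles with nonreal zeros.** Suppose that all zeros $\pm k_r$ of $\hat f$ are real. Hadamard's factorization gives $\hat f(k)=\hat f(0)e^{-ikx_0}\prod_r(1-k^2/k_r^2)$ with $x_0$ real, and the product is nonempty. Then $f$ is symmetric, and the normalized density has fourth cumulant $-12\sum_rk_r^{-4}<0$. An asymmetric profile, or one with kurtosis at least three, must therefore have a nonreal zero.
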